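# A Square-root Law for Adversarial Outliers in Correspondence-free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*A relation is to be learned from groups of $m$ unordered inputs and $m$ unordered outputs, of which $n$ pairs correspond and the rest are random outliers. We ask how much error an adversary can force by adding $o\ge1$ points per group on average. For finite spaces and $n\le m/2$, we determine up to a logarithmic factor the least $o$ that makes two joint distributions with equal marginals indistinguishable. It is given by an explicit norm, which replaces total variation. Given the marginals up to a constant factor, an estimator attains this limit. It runs in polynomial time if every output channel receives at least one point per group on average. We then treat Lipschitz maps between tori, with uniform inputs, bounded output density and bounded noise with a Lipschitz density. For all $n\le m$, the best achievable error, measured in noise widths and capped at one, is $\min\{1,(o/n)\sqrt{1+\beta}\}$ up to a logarithmic factor. Here $\beta$ is the number of outputs per noise cell. With known correspondences, the square root is absent.*

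## 1 Introduction

Robust estimation usually rests on the principle that a small fraction of bad points causes a small error. In this paper, we examine that principle in *correspondence-free learning*, where each training sample is an unordered set of inputs together with an unordered set of outputs. Jonsson and Felsberg [11] posed this problem and solved it by linear regression between channel encodings of the two sets. They showed that their method suppresses input outliers distributed like the inliers, and reported that arbitrary outliers leave an error which more data does not remove. Our question is how much of that error is unavoidable.

The closest related work concerns uncorrupted data. Bai and Hsing [1] and Jiao, Wu and Xu [10] study the detection of dependence in one group. Joint densities are estimated from many groups in [2], [4]. Chen, Gentile, Kaplan and Koren [6] obtain learning rates for general patterns of hidden correspondence. They also consider an adversary, but it chooses the candidate pairings and does not add points. Outliers in feature matching are treated in [9], for features separated well enough to be matched individually. The work on untrusted batches [14] corrupts a fraction of the groups entirely, and there large groups help. We know of no earlier characterization of the error caused by a few arbitrary points in every unordered group.

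Such points arise whenever a detector produces false responses that depend on the scene. They matter because, in a crowded group, the relation shows only through fluctuations of the local point counts. A count with mean $\beta$ fluctuates by $\sqrt\beta$, so about $\sqrt\beta$ extra points can imitate its fluctuation. For a single count, this is the familiar influence of a small coalition on a majority vote [3]. An impossibility proof must, however, imitate the entire joint law of both sets. A learning method must cope with data in which no group is clean.

We solve both problems in terms of one norm. Theorem 1 gives attacks on arbitrary compact spaces, and Theorem 2 gives an estimator on finite spaces. They match up to a logarithmic factor when a fixed fraction of the points are random outliers. Theorem 3 gives the resulting square-root law for noisy Lipschitz maps on tori, with or without random outliers.

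The estimator borrows two ideas from robust statistics. One is to move the data to a nearby well-behaved data set [8], [17]. The other is to certify good behavior by second moments [7], [12]. Corruption spread over all samples has been studied, for other estimation problems, in [13], [17].

Sect. 2 defines the problem and the method. Sect. 3 states and proves the general results, and Sect. 4 applies them to classification and regression.

## 2 Learning with Adversarial Outliers

### 2.1 Notation and Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be compact metric spaces, and let $\pi$ be a probability distribution on $\mathcal X\times\mathcal Y$ with marginals $p$ and $q$. A *clean group* $S=(X,Y)$ consists of two multisets of $m$ points each. They contain $n\ge1$ inlier pairs drawn from $\pi$, and $m-n$ random outliers on each side, drawn from $p$ and $q$ respectively. All draws are independent.

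There are $T$ independent clean groups. An *adversary with budget $o$* inspects them all and then inserts or deletes points, at most $oT$ in total in expectation. The learner sees the result and knows $m$, $n$ and $o$.

Our lower bounds need only a weaker adversary. We say that $\pi$ and $\pi'$ can be *confused with $o$ outliers* if there are two randomized rules for adding points to a single group such that:

- the first adds at most $o$ points in expectation to a group from $\pi$, and the second does so to a group from $\pi'$;
- the two resulting groups have the same distribution.

In that case no number of groups separates $\pi$ from $\pi'$.

Let $P$ and $Q$ be finite measures on $\mathcal X$ and $\mathcal Y$. Call a measurable function $A(x,y)$ *admissible* if

$$|A|\le1,\qquad \sup_y\int A(x,y)^2\,P(dx)\le1,\qquad \sup_x\int A(x,y)^2\,Q(dy)\le1 .$$

For a signed measure $\Delta$, define

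$$\|\Delta\|_{P,Q}=\sup_{A\text{ admissible}}\int A\,d\Delta,\qquad \|\Delta\|_m=\|\Delta\|_{mp,\,mq}. \tag{1}$$

For $m=1$ this is the total mass of $|\Delta|$, so $\|\Delta\|_1$ has its usual meaning. The Cauchy–Schwarz inequality gives

$$\|\Delta\|_m\le\min\Big\{\|\Delta\|_1,\ \frac1{\sqrt m}\Big\|\frac{d\Delta}{d(p\otimes q)}\Big\|_{L^2(p\otimes q)}\Big\}. \tag{2}$$

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute until Sect. 4.2.

### 2.2 Channel Representations

The method uses non-overlapping channels, so that the sum of the channel vectors of a set is its histogram. Accordingly, let $\mathcal X$ and $\mathcal Y$ now be finite, with $N=|\mathcal X|+|\mathcal Y|$ channels in all. Vectors in $\mathbb R^N$ have an input side and an output side.

The learner need not know $p$ and $q$. It is given positive upper bounds $P_x\ge mp_x$ and $Q_y\ge mq_y$. Write $M_i$ for the bound belonging to channel $i$, and put

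$$s_i=1+\sqrt{M_i},\qquad \Gamma=\sum_i s_i .$$

A *test vector* is a vector $\mathbf b\in\mathbb R^N$, supported on one side, with $|b_i|\le1$ and $\sum_iM_ib_i^2\le1$. Let $\mathcal B$ be the set of symmetric matrices whose rows are test vectors.

We will use a converse to (2). Suppose that every row of the support of $\pi$ has $Q$-mass at most $\beta_0$, and every column has $P$-mass at most $\beta_0$, where $\beta_0\ge1$. For any probability distribution $\pi'$, the function $\mathbf 1[\pi>\pi']/\sqrt{\beta_0}$ is then admissible. Hence

$$\|\pi-\pi'\|_1\le2\sqrt{\beta_0}\,\|\pi-\pi'\|_{P,Q}. \tag{3}$$

### 2.3 Solution Method

Write $\operatorname{avg}$ for the average over $t=1,\dots,T$. For an array $V=(\mathbf v_1,\dots,\mathbf v_T)$, let $|V|=\operatorname{avg}\|\mathbf v_t\|_1$ and $\mathbf G(V)=\operatorname{avg}\mathbf v_t\mathbf v_t^{\mathrm T}$. Matrices are paired by $\langle\mathbf A,\mathbf B\rangle=\sum A_{ij}B_{ij}$. Set

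$$r=o+\Gamma\sqrt{N/T},\qquad L=2\log(2+\Gamma/r).$$

**Subsample.** For each side of each group, draw an independent Poisson number with mean $m/2$ and keep that many randomly chosen points, or all points if there are fewer. Let $\mathbf c_t\in\mathbb R^N$ be the resulting counts. Put $\hat{\boldsymbol\mu}=\operatorname{avg}\mathbf c_t$ and $V^\circ=(\mathbf c_t-\hat{\boldsymbol\mu})_t$.

**Clean.** Among arrays with $|v_{t,i}|\le2Ls_i$, find one that minimizes

$$J(V)=L\,|V-V^\circ|+\operatorname{pen}(V) \tag{4}$$

to within an additive error of one. The penalty is either $\Phi(V)$ or $L\Gamma\Psi(V)$, where

$$\Phi(V)=\max_{\mathbf R}\big\langle\mathbf R,\ \mathbf G(V)-\operatorname{diag}\hat{\boldsymbol\mu}\big\rangle,\qquad \Psi(V)=\max_{\mathbf b}\operatorname{avg}\big(|\mathbf b^{\mathrm T}\mathbf v_t|-L\big)_+ .$$

Here $\mathbf b$ ranges over test vectors, and $\mathbf R$ over the positive semidefinite matrices in $\mathcal B$ whose input–output blocks are zero. Both penalties are nonnegative.

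**Correlate.** Let $\mathbf H$ be the input–output block of $\mathbf G(V)$. Let $\hat p,\hat q$ be probability vectors nearest in $\ell_1$ to the two sides of $2\hat{\boldsymbol\mu}/m$. Return

$$\hat\pi=\hat p\hat q^{\mathrm T}+\frac{\mathbf H}{\theta^2n},\qquad \theta=\frac1m\mathrm E\min\{\mathrm{Poisson}(m/2),\,m\}. \tag{5}$$

The last step uses a centered version of the correlation matrix of [11]. With the penalty $\Phi$, the cleaning step treats the two sides separately. It removes excess correlation among inputs and among outputs, and this turns out to control false correlation between them.

## 3 Properties of the Remaining Error

### 3.1 The Ideal Ordered Problem

For comparison, suppose that the learner is shown the $n$ inlier pairs, mixed with $o$ false pairs. Then $\pi$ and $\pi'$ can be confused exactly when

$$o\ge \tfrac n2\|\pi-\pi'\|_1 .$$

Necessity follows by comparing expected counts. For sufficiency, couple the pairs maximally and complete each group to the union of the two. Thus total variation governs the ordered problem, and the remaining error is of order $o/n$.

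### 3.2 The Correspondence-free Problem

Without correspondences, the norm (1) takes over this role.

**Theorem 1** *Let $\pi,\pi'$ be distributions on a product of compact metric spaces, with the same marginals $p,q$. Let $1\le n\le m$ and*

$$D=n\min\Big\{\sqrt{\tfrac{m}{m-n+1}}\,\|\pi-\pi'\|_m,\ \ \|\pi-p\otimes q\|_m+\|\pi'-p\otimes q\|_m\Big\}. \tag{6}$$

*(a) The distributions $\pi$ and $\pi'$ can be confused with $CD$ outliers.*

*(b) For every $T$, there are two rules that never add more than $C\big(D\sqrt{\log(2nT)}+\log(2nT)\big)$ points to a group, and after which the two laws of $T$ groups are within total variation distance $1/10$.*

**Theorem 2** *Let the spaces be finite, $P\ge mp$, $Q\ge mq$ and $o\ge1$. Against every adversary with budget $o$, the estimator (5) with penalty $L\Gamma\Psi$ satisfies*

$$\mathrm E\,n\|\hat\pi-\pi\|_{P,Q}\le C\,r\log(2+\Gamma/r),\qquad r=o+\Gamma\sqrt{N/T}. \tag{7}$$

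*If $Q_y\ge1$ for all $y$, then (7) also holds with penalty $\Phi$, and that estimator can be computed in polynomial time.*

We first discuss the consequences. Consider finite spaces with $P=mp$, $Q=mq$ and $n\le m/2$, so that $\Gamma\le N+\sqrt{2mN}$. Let $o^*$ be the infimum of the budgets $o\ge1$ with which $\pi$ and $\pi'$ can be confused. If they are confused, the same estimate must be close to both. Taking $T\ge\Gamma^2N$ in Theorem 2, and combining with Theorem 1, gives

$$\frac{c\,n\|\pi-\pi'\|_m}{\log(2mN)}\ \le\ o^*\ \le\ 1+C\,n\|\pi-\pi'\|_m . \tag{8}$$

The condition $n\le m/2$ can be replaced by $n\le(1-\kappa)m$ for any fixed $\kappa>0$, with constants depending on $\kappa$.

As in [8], this bounds the remaining error for every model with these marginals and every metric loss. Let $\omega(s)$ be the largest loss between two members of the model with $n\|\pi-\pi'\|_m\le s$. No method has worst-case expected loss below $\omega(co)/2$, whatever $T$ is. For $T\ge\Gamma^2N$, a member nearest to $\hat\pi$ has loss at most $\omega(Co\log(2mN))$ with probability $9/10$.

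The upper bound in (8) does need random outliers. Let $n=m$, let $x$ be a fair bit, and let $y=x$ under $\pi$. Under $\pi'$, flip $y$ with probability $\eta\ge1/m$. Then $n\|\pi-\pi'\|_m\le2\eta\sqrt m$ by (2). The absolute difference between the numbers of ones in $X$ and $Y$ is zero under $\pi$ and has mean of order $\sqrt{\eta m}$ under $\pi'$. So confusion takes at least $c\sqrt{\eta m}$ outliers, which is much more when $\eta$ is small.

### 3.3 Proof of Theorem 1

For groups with $m$ points on each side, let

$$\operatorname{dist}(S,S')=|X\setminus X'|+|Y\setminus Y'| .$$

This is a bounded, lower semicontinuous metric on a compact space. Either group can be completed to the multiset union of the two by adding $\operatorname{dist}(S,S')$ points. Every coupling therefore gives a pair of rules: draw the partner group from its conditional law, and complete to the union.

We use two duality theorems [16, Theorems 1.14 and 1.27]. For two laws of groups, with minima taken over couplings,

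$$\min\mathrm E\operatorname{dist}(S,S')=\sup_F\,\big[\mathrm EF(S)-\mathrm EF(S')\big], \tag{9}$$

$$\min\Pr[\operatorname{dist}(S,S')>R]=\sup_{\mathcal A}\big(\Pr[S\in\mathcal A]-\Pr[\operatorname{dist}(S',\mathcal A)\le R]\big). \tag{10}$$

Here $F$ is measurable and 1-Lipschitz for $\operatorname{dist}$, and $\mathcal A$ is closed.

The following lemma bounds the effect of changing the law of one pair. Its logarithmic factor is a variant of the level-one inequality of [15]. We call a collection of inputs *free* if they are i.i.d. with law $p$ and independent of all other points of the group. Free outputs are defined likewise.

**Lemma 1** *Let $S^-$ be a random group with $m-1$ points on each side, including $k-1$ free inputs and $k-1$ free outputs. Let $F$ and $0<w\le1$ be measurable functions such that*

$$|F(S)-F(S')|\le3w(S),\qquad w(S')\le3w(S)$$

*whenever $\operatorname{dist}(S,S')\le1$. Put*

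$$\bar F(x,y)=\mathrm EF(S^-+(x,y)),\qquad \bar w=\inf_{x,y}\mathrm Ew(S^-+(x,y)).$$

*If $\Delta$ is a difference of two distributions with marginals $p,q$, then*

$$\Big|\int\bar F\,d\Delta\Big|\le \bar w\min\Big\{108,\ C\|\Delta\|_m\sqrt{\tfrac mk\big(2+\log\tfrac1{\bar w}\big)}\Big\}.$$

*Proof.* Draw $x_0\sim p$ and $y_0\sim q$ independently of each other and of $S^-$. Define

$$A(x,y)=\bar F(x,y)-\mathrm E\bar F(x,y_0)-\mathrm E\bar F(x_0,y)+\mathrm E\bar F(x_0,y_0).$$

Since $\Delta$ has zero marginals, $\int\bar F\,d\Delta=\int A\,d\Delta$. Fix $y$ and let

$$U=F(S^-+(x_0,y))-F(S^-+(x_0,y_0)).$$

Then $A(x,y)=\mathrm E[U\mid x_0=x]-\mathrm EU$. For all $x',y'$ we have $\mathrm Ew(S^-+(x',y'))\le9\bar w$. Hence $|U|\le3$, $\mathrm E[|U|\mid x_0]\le27\bar w$ and $|A|\le54\bar w$. This proves the first bound.

Let $x_1,\dots,x_{k-1}$ be the free inputs, and put

$$Z=\sum_{i=0}^{k-1}A(x_i,y),\qquad \tau^2=k\int A(x,y)^2\,p(dx).$$

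Groups are unordered, so $U$ is symmetric in $x_0,\dots,x_{k-1}$. It follows that

$$\tau^2=\mathrm E[UZ]. \tag{11}$$

Take $j=2+\log(1/\bar w)$. The variable $Z$ is a sum of independent centered terms bounded by $54\bar w$, with total variance $\tau^2$. The moment form of Bernstein's inequality [5] gives $\|Z\|_{L^j}\le C(\tau\sqrt j+\bar wj)$. Also,

$$\|U\|_{L^{j/(j-1)}}\le3^{1/j}(27\bar w)^{1-1/j}\le C\bar w .$$

Hölder's inequality in (11) now yields $\tau^2\le C\bar w(\tau\sqrt j+\bar wj)$, and so $\tau\le C\bar w\sqrt j$.

The same argument applies with the two sides exchanged. Therefore $A/(C\bar w\sqrt{jm/k})$ is admissible for $\|\cdot\|_m$, which proves the second bound. ∎

**Two paths.** We connect the two laws of a group by changing one pair at a time, as in Lindeberg's replacement method.

The first path changes each pair from $\pi$ to $\pi'$. Every step has $k=m-n+1$.

The second path changes each pair from $\pi$ to $p\otimes q$, and then each pair from $p\otimes q$ to $\pi'$. A pair drawn from $p\otimes q$ supplies a free point on each side. Thus $k$ runs through $m-n+1,\dots,m$ on each half of the path, and

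$$\sum_{k=m-n+1}^m\sqrt{m/k}\le2\sqrt m\,(\sqrt m-\sqrt{m-n})\le2n .$$

Let step $i$ have difference $\Delta_i$ and parameter $k_i$, and put $\delta_i=\|\Delta_i\|_m\sqrt{m/k_i}$. One of the two paths has at most $2n$ steps and $\sum_i\delta_i\le2D$. We use that path.

**Part (a).** For 1-Lipschitz $F$, apply Lemma 1 with $w=1$ at each step. The expectation of $F$ changes by at most $CD$ in total, and (9) gives the coupling.

**Part (b).** Fix a nonempty closed set $\mathcal A$ and let $h=\operatorname{dist}(\cdot,\mathcal A)$. Put $\ell=\log(2180nT)$ and $\varphi(u)=1/(1+e^{-u})$. Since $|\varphi''|\le\varphi'$, we have $\varphi'(u+v)\le e^{|v|}\varphi'(u)$. So Lemma 1 applies to $F=\varphi(h-s)$ and $w=\varphi'(h-s)$ for every real $s$.

Write $\mathrm E_i$ for expectation after step $i$, and set $v_i=\min\{2,C_1\delta_i\sqrt\ell\}$. For a sufficiently large constant $C_1$, we claim that

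$$\mathrm E_i\,\varphi(h-s-v_i)\le\mathrm E_{i-1}\,\varphi(h-s)+108e^{-\ell}. \tag{12}$$

If $v_i=2$, this holds because replacing one pair changes $h$ by at most two. Otherwise,

$$\mathrm E_i\,\varphi(h-s-v_i)\le\mathrm E_i\,\varphi(h-s)-e^{-2}v_i\bar w .$$

When $\bar w\ge e^{-\ell}$, the subtracted term absorbs the second bound of Lemma 1. When $\bar w<e^{-\ell}$, the first bound is at most $108e^{-\ell}$. This proves (12).

Start with $s=\ell$ and apply (12) along the path. With $v=\sum_iv_i\le2C_1D\sqrt\ell$, groups $S$ from $\pi$ and $S'$ from $\pi'$ satisfy

$$\mathrm E\varphi(h(S')-\ell-v)\le\mathrm E\varphi(h(S)-\ell)+216ne^{-\ell}.$$

Using $\varphi(-\ell)=1-\varphi(\ell)\le e^{-\ell}$, we obtain

$$\Pr[S\in\mathcal A]\le\Pr[h(S')\le v+2\ell]+\frac1{10T}.$$

By (10), some coupling has $\operatorname{dist}\le v+2\ell$ except with probability $1/(10T)$. Complete to the union on that event, and add nothing otherwise. A union bound over the $T$ groups finishes the proof. ∎

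### 3.4 Proof of Theorem 2

We construct an ideal array $\tilde Z$, show that it has a small objective value, and compare the cleaned array with it. Note that $L>1$ and $\Gamma e^{-L/2}\le r$.

**The ideal array.** Implement the subsampling by giving every point an independent random priority and keeping the first $k$, where $k$ is the Poisson number drawn. Give priorities to deleted points as well. Let $\mathbf c_t^*$ count the first $k$ points of each clean set, supplemented with fresh draws from $p$ or $q$ if $k>m$.

One insertion or deletion changes the selected counts by at most two in $\ell_1$. Moreover, $\mathrm E(k-m)_+\le\operatorname{Var}(k)/(2m)=1/4$. Hence $\theta\ge1/4$ and

$$\mathrm E\operatorname{avg}\|\mathbf c_t-\mathbf c_t^*\|_1\le2o+\tfrac12 .$$

The vectors $\mathbf c_t^*$ are i.i.d. On each side their coordinates are independent Poisson variables, with means $\mu_i\le M_i$ equal to $mp_x/2$ or $mq_y/2$. Both members of an inlier pair are selected with probability $\theta^2$. So the covariance matrix $\boldsymbol\Sigma$ of $\mathbf c_t^*$ agrees with $\operatorname{diag}\boldsymbol\mu$ within each side, and its input–output block is $\theta^2n(\pi-pq^{\mathrm T})$.

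Let $\mathbf z_t=\mathbf c_t^*-\boldsymbol\mu$. Clip coordinate $i$ to $[-Ls_i,Ls_i]$ and subtract its new mean. Call the result $\tilde{\mathbf z}_t$. The array $\tilde Z=(\tilde{\mathbf z}_t)_t$ is feasible in (4).

For $|\lambda|\le1$, the Poisson law gives $\mathrm Ee^{\lambda z_i}\le e^{\lambda^2M_i}$. Clipping is 1-Lipschitz, so comparison with an independent copy $z_i'$ gives $\mathrm E\tilde z_i^2\le M_i$ and

$$\mathrm Ee^{\lambda\tilde z_i}\le\mathrm E\cosh\lambda(z_i-z_i')\le e^{2\lambda^2M_i}.$$

Taking $\lambda=\pm1/s_i$ in the first exponential bound and $\lambda=\pm b_i$ in the second, we get

$$\|z_i-\tilde z_i\|_{L^2}\le Cs_ie^{-L/2},\qquad \mathrm Ee^{\pm\mathbf b^{\mathrm T}\tilde{\mathbf z}}\le e^2 \tag{13}$$

for every test vector $\mathbf b$.

**Bounds for the ideal array.** Put $\Omega=\sup_{\mathbf B\in\mathcal B}|\langle\mathbf B,\mathbf G(\tilde Z)-\boldsymbol\Sigma\rangle|$. We claim that

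$$\mathrm E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1+\mathrm E|\tilde Z-V^\circ|+\Gamma\,\mathrm E\Psi(\tilde Z)\le Cr,\qquad \mathrm E\Omega\le CLr. \tag{14}$$

The first term is at most $2o+\frac12+\Gamma/\sqrt T$. The bound on the second follows from this, (13) and the triangle inequality.

For the third term, use symmetrization and contraction [5]. For a 1-Lipschitz function $\psi$ and independent random signs $\epsilon_t$, they give

$$\mathrm E\sup_{\mathbf b}\big[\operatorname{avg}\psi(\mathbf b^{\mathrm T}\tilde{\mathbf z}_t)-\mathrm E\psi(\mathbf b^{\mathrm T}\tilde{\mathbf z})\big]\le2\,\mathrm E\sup_{\mathbf b}\operatorname{avg}\epsilon_t\mathbf b^{\mathrm T}\tilde{\mathbf z}_t\le2\sqrt{N/T}.$$

The last step is Cauchy–Schwarz with weights $M_i$. Take $\psi(u)=(|u|-L)_+$, whose expectation is at most $Ce^{-L}$ by (13).

For $\Omega$, the bias from clipping is

$$\big|\mathrm E(\tilde{\mathbf z}-\mathbf z)^{\mathrm T}\mathbf B(\tilde{\mathbf z}+\mathbf z)\big|\le2\sum_i\|z_i-\tilde z_i\|_{L^2}\le Cr .$$

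Entry $(i,j)$ of $\mathbf G(\tilde Z)$ has variance at most $4L^2s_i^2M_j/T$. Weighted Cauchy–Schwarz in each row bounds the expected supremum of the fluctuation by $2L\Gamma\sqrt{N/T}$. This proves (14).

**Comparison with the cleaned array.** We have $\Phi(\tilde Z)\le\Omega+\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1$. Thus $\mathrm EJ(\tilde Z)\le CLr$ for either penalty. Since $J(V)\le J(\tilde Z)+1$,

$$\mathrm E\big[L\,|V-\tilde Z|+\operatorname{pen}(V)\big]\le CLr. \tag{15}$$

Write $\mathbf u_t=\mathbf v_t-\tilde{\mathbf z}_t$, so that $|u_{t,i}|\le4Ls_i$. For any array $W=(\mathbf w_t)_t$ and any $\mathbf B\in\mathcal B$, split each coordinate of $\mathbf B\mathbf w_t$ at level $L$. This gives

$$\big|\operatorname{avg}\mathbf u_t^{\mathrm T}\mathbf B\mathbf w_t\big|\le L\,|V-\tilde Z|+4L\Gamma\Psi(W). \tag{16}$$

For an admissible matrix $\mathbf A$, let

$$\mathbf B_A=\begin{pmatrix}0&\mathbf A\\ \mathbf A^{\mathrm T}&0\end{pmatrix}\in\mathcal B .$$

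It suffices to prove

$$\mathrm E\sup_{\mathbf A}\big\langle\mathbf B_A,\ \mathbf G(V)-\mathbf G(\tilde Z)\big\rangle\le CLr. \tag{17}$$

Indeed, (14) and (17) give $\mathrm E\|\mathbf H-\theta^2n(\pi-pq^{\mathrm T})\|_{P,Q}\le CLr$. The other term in (5) contributes at most $n\|\hat p\hat q^{\mathrm T}-pq^{\mathrm T}\|_1\le4\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1$. Together these imply (7).

**The penalty $L\Gamma\Psi$.** The pairing in (17) equals $\operatorname{avg}\mathbf u_t^{\mathrm T}\mathbf B_A(\mathbf v_t+\tilde{\mathbf z}_t)$. Apply (16) to $V$ and to $\tilde Z$, and then use (14) and (15).

**The penalty $\Phi$.** Write the same pairing as

$$2\operatorname{avg}\mathbf u_t^{\mathrm T}\mathbf B_A\tilde{\mathbf z}_t+\operatorname{avg}\mathbf u_t^{\mathrm T}\mathbf B_A\mathbf u_t .$$

The first term is bounded by (16). The second is the correlation between input corruption and output corruption. We dominate it by a form that does not mix the two sides.

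Regard $P$ and $Q$ as diagonal matrices, and set

$$\mathbf F=P^{1/2}\mathbf AQ^{1/2},\qquad \mathbf K=(\mathbf F^{\mathrm T}\mathbf F+\mathbf I)^{1/2},$$

$$\mathbf R_X=P^{-1/2}\mathbf F\mathbf K^{-1}\mathbf F^{\mathrm T}P^{-1/2},\qquad \mathbf R_Y=Q^{-1/2}\mathbf KQ^{-1/2}.$$

Let $\mathbf R$ be the block diagonal matrix with these two positive semidefinite blocks. For a vector $\mathbf u=(\mathbf u_X,\mathbf u_Y)$, put $\mathbf g=\mathbf F^{\mathrm T}P^{-1/2}\mathbf u_X$ and $\mathbf g'=Q^{-1/2}\mathbf u_Y$. Then

$$\mathbf u^{\mathrm T}\mathbf B_A\mathbf u=2\mathbf g^{\mathrm T}\mathbf g'\le\mathbf g^{\mathrm T}\mathbf K^{-1}\mathbf g+\mathbf g'^{\mathrm T}\mathbf K\mathbf g'=\mathbf u^{\mathrm T}\mathbf R\mathbf u .$$

We check that $\mathbf R/2\in\mathcal B$. Admissibility gives $(\mathbf F\mathbf F^{\mathrm T})_{xx}\le P_x$ and $(\mathbf F^{\mathrm T}\mathbf F)_{yy}\le Q_y$. Since $\mathbf K^{-1}\preceq\mathbf I$, the diagonal entries of $\mathbf R_X$ are at most one. By positive semidefiniteness, all its entries are at most one in absolute value. Since $\mathbf K^{-1}\mathbf F^{\mathrm T}\mathbf F\mathbf K^{-1}\preceq\mathbf I$,

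$$\sum_{x'}P_{x'}(\mathbf R_X)_{xx'}^2\le\frac{(\mathbf F\mathbf F^{\mathrm T})_{xx}}{P_x}\le1 .$$

On the output side, the assumption $Q_y\ge1$ gives

$$\sum_{y'}Q_{y'}(\mathbf R_Y)_{yy'}^2=\frac{(\mathbf F^{\mathrm T}\mathbf F)_{yy}+1}{Q_y}\le2 .$$

This also bounds each entry of $\mathbf R_Y$ by $\sqrt2$. Hence $\mathbf R/2$ is one of the matrices in the definition of $\Phi$, and

$$\begin{aligned}\operatorname{avg}\mathbf u_t^{\mathrm T}\mathbf R\mathbf u_t&=\langle\mathbf R,\mathbf G(V)-\mathbf G(\tilde Z)\rangle-2\operatorname{avg}\mathbf u_t^{\mathrm T}\mathbf R\tilde{\mathbf z}_t\\&\le2\Phi(V)+2\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1+2\Omega+4L\,|V-\tilde Z|+16L\Gamma\Psi(\tilde Z).\end{aligned}$$

The right side does not depend on $\mathbf A$. By (14) and (15), its expectation is at most $CLr$, which proves (17).

Finally, $\Phi$ is a maximum of convex quadratic functions of $V$. Its value and a subgradient are obtained from a semidefinite program. So (4) is a convex problem over a box, which the ellipsoid method solves to the required accuracy in polynomial time. ∎

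## 4 Examples

### 4.1 Classification

Suppose that there are $K$ output labels. The squared $L^2$ norm in (2) for $\Delta=\pi-p\otimes q$ is then at most $K-1$. By Theorem 1, *any* two distributions with the same marginals can be confused with $C\sqrt{mK}$ outliers, with or without random outliers. The same limit applies to any method that sees continuous outputs only through $K$ bins. For fixed $K$, the fraction of outliers needed tends to zero as the groups grow.

For a finer comparison, consider two maps on a finite input space, both with equiprobable labels, that disagree with probability $\eta$. Admissible functions satisfy $|A|\le\min\{1,\sqrt{K/m}\}$. Together with (3), this gives

$$\frac{\eta}{\sqrt{1+m/K}}\le\|\pi-\pi'\|_m\le\frac{3\eta}{\sqrt{1+m/K}} .$$

Under the conditions of (8), and up to its logarithmic factor, one adversarial outlier therefore does the damage of $\sqrt{1+m/K}$ false pairs in the ordered problem.

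### 4.2 Regression

Let $\mathcal X$ and $\mathcal Y$ be unit tori of dimensions $d\ge d'\ge1$, with the maximum metric. Inputs are uniform, and inlier outputs are

$$y=f(x)+\sigma\xi,\qquad 0<\sigma\le1/8 .$$

The coordinates of $\xi$ are independent, with a known Lipschitz density $\nu$ that is supported in $[-1,1]$ and has $\nu(0)>0$. The width $\sigma$ is also known. For a fixed $\Lambda\ge1$, let $\mathcal F$ consist of the $\Lambda$-Lipschitz maps for which $f(x)$ has density at most $\Lambda$. Constants may now depend on $d$, $\nu$ and $\Lambda$. Define

$$\rho(f,g)=\int\min\Big\{1,\frac{|f(x)-g(x)|}\sigma\Big\}dx,\qquad \beta=m\sigma^{d'},\qquad \varepsilon=\frac on\sqrt{1+\beta}.$$

**Theorem 3** *In this model, let $1\le n\le m$ and $o\ge1$.*

*(a) For every $T$ and every estimator, some $f\in\mathcal F$ and some adversary with budget $o$ force $\mathrm E\rho(\hat f,f)\ge c\min\{1,\varepsilon\}$. If $\varepsilon\ge C$, then two maps in $\mathcal F$ that are at distance $1/2$ everywhere can be confused with $o$ outliers.*

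*(b) For $T\ge(m/\sigma)^C$, a polynomial-time estimator satisfies $\mathrm E\rho(\hat f,f)\le C\varepsilon\log(m/\sigma)$ for every $f\in\mathcal F$ and every adversary with budget $o$. If $d=d'$, $\beta\ge1$ and $n\ge m/2$, the bound improves to $C\varepsilon\log(2+1/\varepsilon)$.*

Under the last three conditions, learning breaks down at $o\asymp\sqrt{m/\sigma^d}$, with no logarithmic gap.

For the noise-free data of [11], a learner with $m\ge8^{d'}$ can add noise of width $\sigma=m^{-1/d'}$ itself. Then $\beta=1$, and (b) recovers $f$ to within $\sigma$ outside a set of expected measure $C(o/n)\log m$. Fine output channels thus remove the square-root factor when the data are exact. When the data are noisy, (a) shows that nothing removes it.

### 4.3 Proof of Theorem 3

Fix $a\in(0,1/2]$ such that $\nu\ge\nu(0)/2$ on $[-2a,2a]$.

**Part (a).** Let $\bar x$ denote the first $d'$ coordinates of $x$, and let $f_\delta(x)=\bar x+(\delta,0,\dots,0)$. The corresponding laws $\pi_\delta$ have uniform marginals. By (2), $\|\pi_\delta-p\otimes q\|_m\le C/\sqrt{1+\beta}$. Theorem 1 applied to $\pi_0$ and $\pi_{1/2}$ proves the second assertion.

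For the first assertion, let $\delta\le a\sigma$ and $\Delta=\pi_\delta-\pi_0$. Change the pairs from $\pi_0$ to $\pi_\delta$ one at a time. Let $F$ be 1-Lipschitz, and define $S^-$, $\bar F$ and $U$ at each step as in Lemma 1. There may be no free points, but the noise supplies points that are free locally. Put

$$g_y(x)=\bar F(x,y)-\int\bar F(x,y')\,dy' .$$

Take a cube $I\subset\mathcal Y$ of side $a\sigma$, and let $\bar I=\{x:\bar x\in I\}$. Both $\pi_0$ and $\pi_\delta$ dominate $\lambda$ times the uniform law on $\bar I\times I$, where $\lambda=c\sigma^{d'}$. Likewise, $p$ dominates $\lambda$ times the uniform law on $\bar I$. We can therefore generate $S^-$ by marking each pair and each input outlier independently with probability $\lambda$, and drawing the marked ones from these uniform laws.

Condition on the marks, and suppose that there are $k-1$ of them. Draw $x_0$ uniformly from $\bar I$. Then $x_0$ and the marked inputs are i.i.d. and independent of all other points. The symmetry argument for (11) applies with the uniform law on $\bar I$ in place of $p$. Since $|U|\le1$, Cauchy–Schwarz gives $\tau\le1$. So the conditional version of $g_y$ has variance at most $1/k$ on $\bar I$.

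Variance is convex, and $k-1$ is binomial with parameters $m-1$ and $\lambda$. Averaging over the marks gives

$$\operatorname{Var}_{\bar I}(g_y)\le\mathrm E\frac1k\le\min\Big\{1,\frac1{m\lambda}\Big\}\le\frac C{1+\beta}.$$

If two such cubes overlap in half their volume, the two means of $g_y$ therefore differ by at most $C/\sqrt{1+\beta}$. A bounded number of cubes, linked by such overlaps, cover the cube of radius $2\sigma$ around $y$. Hence $g_y$ is within $C/\sqrt{1+\beta}$ of a constant, in root mean square, on $\{x:|\bar x-y|\le2\sigma\}$.

For fixed $y$, the density of $\Delta$ is supported on this set, integrates to zero in $x$, and is bounded by $C(\delta/\sigma)\sigma^{-d'}$. Consequently,

$$\Big|\int\bar F\,d\Delta\Big|=\Big|\int g_y(x)\,d\Delta\Big|\le\frac{C\delta}{\sigma\sqrt{1+\beta}} .$$

Sum over the $n$ steps and use (9). This shows that $\pi_0$ and $\pi_\delta$ can be confused with $o$ outliers when $\delta=c\sigma\min\{1,\varepsilon\}$. Since $\rho$ is a metric and $\rho(f_0,f_\delta)=\delta/\sigma$, the expected error is at least $\delta/(2\sigma)$ for one of the two maps.

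**Part (b).** We may assume $\varepsilon\le1$. Use input channels of side between $\varepsilon\sigma/2$ and $\varepsilon\sigma$, and output channels of side between $a\sigma/2$ and $a\sigma$. Let $\operatorname{enc}(u)$ be the vector of channel probabilities of $u+\sigma\xi$. Then

$$c\min\{1,|u-v|/\sigma\}\le\|\operatorname{enc}(u)-\operatorname{enc}(v)\|_1\le C|u-v|/\sigma. \tag{18}$$

The upper bound holds because $\nu$ is Lipschitz. For the lower bound, project onto a coordinate where $u$ and $v$ differ by $\delta=|u-v|$. If $\delta>3\sigma$, no channel meets both supports. Otherwise, cut the circle at a channel boundary outside both supports. At a boundary within $a\sigma$ of $u$, the two cumulative probabilities differ by at least $\frac12\nu(0)\min\{a,\delta/\sigma\}$.

Let $\pi$ be the joint law of the channels. Apply Theorem 2 with penalty $\Phi$ and

$$P_x=m\operatorname{vol}(x),\qquad Q_y=\max\{1,\Lambda m\operatorname{vol}(y)\}.$$

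Here $N\le C(\varepsilon\sigma)^{-d}$ and $\Gamma\le C(N+\sqrt{mN})$. Since $\varepsilon\ge1/m$, the assumption on $T$ ensures $r\le2o$.

Among nonnegative matrices with row sums $\operatorname{vol}(x)$, choose $\tilde\pi$ nearest to $\hat\pi$ in $\|\cdot\|_{P,Q}$, to accuracy $1/n$. This is again a convex problem. Because $f$ is Lipschitz, each row of the support of $\pi$ contains a bounded number of output channels. Because $f(x)$ also has bounded density, each column has input volume at most $C\sigma^{d'}$. So (3) applies with $\beta_0=C(1+\beta)$, and (7) gives

$$\mathrm E\|\tilde\pi-\pi\|_1\le C\varepsilon\log(2+\Gamma/o).$$

On each input channel, let $\hat f$ be the point $u$ of a grid with spacing at most $\varepsilon\sigma$ for which $\operatorname{enc}(u)$ is nearest in $\ell_1$ to the normalized row of $\tilde\pi$. For every $x$ in that channel, the normalized row of $\pi$ is within $C\varepsilon$ of $\operatorname{enc}(f(x))$. By (18),

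$$\rho(\hat f,f)\le C\|\tilde\pi-\pi\|_1+C\varepsilon .$$

The first bound follows because $\log(2+\Gamma/o)\le C\log(m/\sigma)$. If $d=d'$, $\beta\ge1$ and $n\ge m/2$, then $o\ge c\varepsilon\sqrt{m/\sigma^d}$ and $\Gamma\le C\varepsilon^{-d}\sqrt{m/\sigma^d}$. Thus $\Gamma/o\le C\varepsilon^{-d-1}$, which gives the second bound. ∎

## 5 Conclusions

The error left by arbitrary outliers in [11] reflects a limit of the problem itself. On finite spaces with a fixed fraction of random outliers, that limit is described up to a logarithmic factor by the norm (1). A cleaning step followed by channel correlation attains it. In the classification and regression models considered, hiding the correspondences multiplies the effect of each outlier by the square root of the number of points competing for a match.

Three questions remain open. We do not know whether the logarithm in (8) can be removed, what replaces (8) for general distributions when $n=m$, or whether (7) can be attained in polynomial time when both sides have sparsely populated channels. The attacks are obtained by duality and use knowledge of both distributions, so they describe the worst case and not the errors of any particular detector.

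## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.

[2] F. Beier, H. Bi, C. Sarrazin, B. Schmitzer, and G. Steidl. Transfer operators from batches of unpaired points via entropic transport kernels. arXiv:2402.08425, 2024.

[3] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proc. FOCS*, 1985.

[4] H. Bi, B. Schmitzer, and T. D. Stier. Density estimation from batched broken random samples. arXiv:2602.09833, 2026.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] A. Chen, C. Gentile, H. Kaplan, and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *Proc. FOCS*, 2016.

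[8] D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16:552–586, 1988.

[9] T. Galstyan, A. Minasyan, and A. Dalalyan. Optimal detection of the feature matching map in presence of noise and outliers. arXiv:2106.07044, 2021.

[10] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

[11] E. Jonsson and M. Felsberg. Correspondence-free associative learning. In *Proc. ICPR*, 2006.

[12] K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *Proc. FOCS*, 2016.

[13] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. On robust mean estimation under coordinate-level corruption. In *Proc. ICML*, 2021.

[14] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. In *Proc. ITCS*, 2018.

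[15] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16:243–258, 1996.

[16] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[17] B. Zhu, J. Jiao, and J. Steinhardt. Generalized resilience and robust statistics. *Annals of Statistics*, 50, 2022.
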